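# The Number of States Needed to Predict a Very Noisy Individual Binary Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual binary sequence is observed through a binary symmetric channel with crossover probability $p\in(0,1/2)$, and a machine with $S$ states predicts its next clean bit. Let $\rho=1-2p$. It is proved that, for every sequence, the conditional $S$-state predictability is at least $1-2S(S+2)\rho$ times the error rate of the best periodic predictor of period at most $S$. A construction shows that the order $S^2\rho$ cannot be improved. Among sequences whose ones have density $1/2$ in every arithmetic progression, the least number of states that gives a fixed error rate in $(0,1/2)$ is therefore of order $\rho^{-1/2}$. This is the square root of the number needed to test between two constant sequences. A different law is established for square waves of typical irrational frequency. As $\rho\to0$, the number of states needed is of exact order $\rho^{-3/4}$ if the frequency is badly approximable, and it is $\rho^{-3/4+o(1)}$ for almost every frequency and for every algebraic irrational one.

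## 1 Introduction

The study of finite memory in the presence of noise goes back to Hellman and Cover [8]; see [1] for a survey. Suppose that either the all-zero or the all-one sequence, with equal probabilities, is sent over a binary symmetric channel (BSC) with crossover probability $p$. Their theorem says that the infimum of the asymptotic error probability, over randomized machines with $S$ states, is
$$\Big[1+\Big(\frac{1-p}{p}\Big)^{S-1}\Big]^{-1}.$$
When $\rho=1-2p$ is small, order $1/\rho$ states are thus needed to learn a single bit.

Feder, Merhav and Gutman [7] introduced the finite-state (FS) predictability of an individual sequence. Weissman, Merhav and Baruch [16] extended it to a sequence $\mathbf x$ observed through a BSC. They showed that the resulting conditional FS predictability is almost surely a constant $c(p,\mathbf x)$, and that one predictor attains it for all $\mathbf x$ and all $p<1/2$. They also observed that noise does not affect the predictability of a periodic sequence, and they regarded this as an obstacle to lower bounds in the spirit of Mrs. Gerber's Lemma.

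The definition of $c(p,\mathbf x)$ sends $S$ to infinity with $p$ fixed. Our purpose is to find how large $S$ must be before the noisy observations are of any use.

The first contribution is a lower bound valid for every sequence. As long as $S^2\rho$ is small, an $S$-state machine can exploit essentially nothing but periodicity. The bound is tight in order. Some sequences on which all periodic predictors err half the time can be predicted with any fixed positive error rate by $O(\rho^{-1/2})$ states. The machine that does so contains a long cycle, and it stores information in its position on the cycle relative to the sequence.

The second contribution concerns the square wave of irrational frequency $\alpha$. The examples just mentioned are of this form, with $\alpha$ very close to a rational number. For the golden mean, and for every other badly approximable $\alpha$, we show that order $\rho^{-3/4}$ states are necessary and sufficient. The exponent $3/4$ also holds for almost every $\alpha$.

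Later work on noisy individual sequences, such as [14] and [17], deals with regret relative to a comparison class. The recent comparison of automaton models in [5] concerns noise-free sequences as $S\to\infty$. The closest lower-bound tools known to us are those of [8], of Leighton and Rivest [12], and of O'Cinneide [13]. The last shows that a small constant relative perturbation $\rho$ of a transition matrix changes the stationary probabilities by a relative amount $O(S\rho)$. An individual sequence produces a time-varying perturbation, and our example shows that the linear estimate then fails. The exponent $3/4$ is related to the threshold exponent $1/3$ found by Braverman, Garg and Zamir [2] for the coin problem, in which the inputs are i.i.d. and the program may vary with time. Other borrowed ideas are credited where they are used.

Section 2 fixes notation, and Section 3 defines the quantities under study. Section 4 contains the general lower bound and the matching construction. Section 5 treats typical frequencies, and Section 6 lists some open questions. The lemmas are proved in the appendices.

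## 2 Notation Conventions

The clean sequence is $\mathbf x=(x_1,x_2,\dots)\in\{0,1\}^\infty$, and $\xi_t=(-1)^{x_t}$ is the *sign* of $x_t$. The observations are $Y_t=x_t\oplus R_t$, where the $R_t$ are i.i.d. Bernoulli($p$). Throughout, $0<p\le1/2$ and $\rho=1-2p$, so that $E(-1)^{Y_t}=\rho\xi_t$. Distributions are row vectors and functions are column vectors.

We write $\|u\|$ for the distance from $u$ to the nearest integer, and
$$\delta_N(\alpha)=\min_{1\le \ell\le N}\|\ell\alpha\|.$$
Let $\sigma$ be the function of period 1 that equals $+1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. The *square wave* $\mathbf x^\alpha$ is the sequence with signs $\xi_t=\sigma(t\alpha)$.

## 3 The $S$-State Predictability in the Noisy Setting

A finite-state machine (FSM) $M$ has an initial state $s_1$, a next-state function $g$, and a prediction rule $f$ with values in $[0,1]$. It predicts $x_t$ by $f(s_t)$ and then moves to $s_{t+1}=g(Y_t,s_t)$. Its loss is
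$$L_M(n)=\frac1n\sum_{t=1}^n|f(s_t)-x_t|.$$
Following [16], let $\pi_S(x_1^n|Y_1^n)$ be the minimum of $L_M(n)$ over machines with at most $S$ states, and let $\pi_S(\mathbf x|\mathbf Y)$ be its limit superior. The loss is affine in each value of $f$, so the minimum is attained by a binary $f$.

Let $\mathcal M_S$ be the finite set of machines with at most $S$ states, a binary prediction rule, and a strongly connected transition graph.

**Lemma 1** *Almost surely, $\pi_S(\mathbf x|\mathbf Y)$ equals*
$$c_S(p,\mathbf x)\stackrel{\rm def}{=}\limsup_{n\to\infty}\ \min_{M\in\mathcal M_S}EL_M(n).\tag{1}$$
*Moreover, $c_S(p,\mathbf x)\le\limsup_nEL_M(n)$ for every FSM $M$ with at most $S$ states.*

The constant $c(p,\mathbf x)$ of [16] is $\lim_S c_S(p,\mathbf x)$. For $0<\varepsilon<1/2$ we define
$$S_\varepsilon(p,\mathbf x)=\inf\{S:\ c_S(p,\mathbf x)\le\varepsilon\}.$$

Let $\tau_S(x_1^n)$ be the least normalized Hamming distance from $x_1^n$ to a sequence of period at most $S$, and let $\tau_S(\mathbf x)=\limsup_n\tau_S(x_1^n)$. Call $\mathbf x$ *aperiodic* if its ones have density $1/2$ in every infinite arithmetic progression. Then $\tau_S(\mathbf x)=1/2$ for all $S$. By Weyl's equidistribution theorem, $\mathbf x^\alpha$ is aperiodic for every irrational $\alpha$.

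For $M\in\mathcal M_S$, define the matrices
$$P(i,k)=\tfrac12\big(1\{g(0,i)=k\}+1\{g(1,i)=k\}\big),\qquad D(i,k)=\tfrac12\big(1\{g(0,i)=k\}-1\{g(1,i)=k\}\big).$$
The matrix $P$ is stochastic and irreducible. The rows of $D$ sum to zero, and $|D(i,k)|\le P(i,k)$. The law $\mu_t$ of $s_t$ satisfies
$$\mu_{t+1}=\mu_t(P+\rho\,\xi_tD).\tag{2}$$

## 4 A Square Law for Arbitrary Sequences

### A The Lower Bound

**Theorem 2** *For every $\mathbf x\in\{0,1\}^\infty$, every $S$, and every $p\in(0,1/2]$,*
$$\big(1-2S(S+2)\rho\big)\,\tau_S(\mathbf x)\ \le\ c_S(p,\mathbf x)\ \le\ \tau_S(\mathbf x).\tag{3}$$

In words, a machine with far fewer than $\rho^{-1/2}$ states loses almost nothing by ignoring its input.

*Discussion:* The mixing time of $P$ can be exponential in $S$, so a perturbation bound based on it cannot give (3). We bound instead the response of the chain at every frequency. The proof uses the following two lemmas. The first rests on invariant polygons, a device used by Dmitriev and Dynkin [6] and by Karpelevich [9] to locate the eigenvalues of stochastic matrices.

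**Lemma 3** *Let $0<|z|<1$, with $\arg z$ an irrational multiple of $2\pi$. Let $v_0=1$, and let $v_1,\dots,v_S$ be complex numbers of modulus less than one, each equal to $z$ times a convex combination of $v_0,\dots,v_S$. Then for all $\lambda_1,\dots,\lambda_S\ge0$,*
$$\sum_{k=1}^S\lambda_k|1-v_k|\le(S+1)\Big|\sum_{k=1}^S\lambda_k(1-v_k)\Big|.$$

**Lemma 4** *Let $M\in\mathcal M_S$, let $w$ be the stationary distribution of $P$, and let $G_z=(I-zP)^{-1}$. For all $|z|<1$ and all states $i,j$,*
$$|z\,(DG_z)(i,j)|\le(S+2)\,\frac{w_j}{w_i}.$$

*Proof of Theorem 2:* A sequence of period $d$ is generated by a cycle of $d$ states, which gives the upper bound. For the lower bound, put $\gamma=S(S+2)\rho$. We may assume that $\gamma<1/2$.

Fix $M\in\mathcal M_S$. Let $d\le S$ be the period of $P$, and let $\mathcal C_t$ be the cyclic class that contains $s_t$. The distributions $\nu_t(j)=d\,w_j1\{j\in\mathcal C_t\}$ satisfy $\nu_{t+1}=\nu_tP$. By (A.1) in Appendix A, starting the machine from $\mu_1=\nu_1$ changes $EL_M(n)$ by $O(1/n)$, so we start it there. At the same cost we take $n=Nd$.

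We first compare $\mu_t$ with $\nu_t$ by a small-gain argument (cf. [18]). The difference $e_t=\mu_t-\nu_t$ satisfies $e_1=0$ and
$$e_{t+1}=e_tP+\rho\xi_t\mu_tD.$$
Delete the last term for $t>n$. This leaves $e_1,\dots,e_n$ unchanged and gives
$$\sum_{t\ge1}e_tz^t=\rho\Big(\sum_{t=1}^n\xi_t\mu_tz^t\Big)\,zDG_z,\qquad|z|<1.$$
Let $|\cdot|_2$ denote the Euclidean norm over $t=1,\dots,n$. Apply Lemma 4, the triangle inequality, and Parseval's identity on circles whose radii increase to one. For every state $j$ we obtain
$$\frac{|e(j)|_2}{w_j}\le(S+2)\rho\sum_i\frac{|\mu(i)|_2}{w_i}\le\gamma\Big(d\sqrt N+\max_i\frac{|e(i)|_2}{w_i}\Big).$$
Since $\gamma<1/2$, it follows that $|e(j)|_2\le2\gamma\,d\,w_j\sqrt N$.

Fix a residue $r\in\{1,\dots,d\}$, and let $\langle\cdot\rangle$ denote the average over the $N$ times $t\equiv r \pmod d$. By the Cauchy–Schwarz inequality,
$$\langle|\mu_t(j)-\nu_r(j)|\rangle\le2\gamma\,\nu_r(j),\qquad j\in\mathcal C_r.\tag{4}$$
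Among these times, let $\chi_t$ indicate the less frequent symbol of $\mathbf x$, with ties broken arbitrarily, and put $\theta_r=\langle\chi_t\rangle\le1/2$. Let $m_t$ and $\beta$ be the probabilities of predicting that symbol under $\mu_t$ and $\nu_r$, respectively, and put $\beta'=\min\{\beta,1-\beta\}$. Summing (4) over the states that predict this symbol, or over the other states, gives $\langle|m_t-\beta|\rangle\le2\gamma\beta'$. The expected error rate on the residue class is therefore
$$\langle\chi_t+m_t(1-2\chi_t)\rangle\ \ge\ \theta_r+\beta'(1-2\theta_r-2\gamma)\ \ge\ \min\{\theta_r,\tfrac12-\gamma\}\ \ge\ (1-2\gamma)\theta_r,$$
where the middle step uses $0\le\beta'\le1/2$.

The average of $\theta_r$ over $r$ is at least $\tau_S(x_1^n)$. Thus $EL_M(n)\ge(1-2\gamma)\tau_S(x_1^n)-O(1/n)$ for each of the finitely many $M\in\mathcal M_S$, and (3) follows from (1). □

### B A Machine Attaining the Order of the Bound

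**Theorem 5** *Let $q$ be a positive multiple of 4, let $h$ be coprime to $q$, and let $0<p<1/2$. For every real $\alpha$,*
$$c_{4q}(p,\mathbf x^\alpha)\le\min\Big\{\frac12-\frac{\min\{4,\rho q^2\}}{64},\ \frac{14}{q\sqrt\rho}\Big\}+B\,|q\alpha-h|,\tag{5}$$
*where $B=B(q,p)$ is finite and, for each $q$, bounded over $p\in[1/4,1/2)$.*

*Discussion:* Letting $\alpha\to h/q$ through irrationals, the first bound shows that the coefficient $2S(S+2)$ in (3) is optimal up to a constant factor. The machine is a digital phase-locked loop (cf. [4]). It corrects its phase only after a very long run, a familiar way of collecting evidence in finite-memory testing [1]. The run supplies one factor of $q$, and the $q$ possible phases supply the other.

*Proof:* Let $\psi(k)=\sigma(k/q)$ for $k\in\mathbb Z_q$. The machine keeps a counter $k\in\mathbb Z_q$ that advances by $h$ at each step. A *round* starts at $k=0$ with a test of $q$ steps. During the test the machine predicts the sign $\psi(k)$ and compares the observed sign with $\psi(k+q/4)$. At the end of the test the counter would return to 0, but it is set to $1$ if all $q$ comparisons agreed and to $-1$ if all disagreed. In these two cases the machine idles, predicting $1/2$, until the counter reaches 0.

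Besides $k$, the machine stores one of four modes: all agreed, all disagreed, mixed, or idle. At $k=0$ it needs only one state. It therefore has at most $4q$ states.

Suppose first that $\xi_t=\psi(ht+\phi)$ for a fixed integer $\phi$. Then $\xi_t=\psi(k_t+\Delta)$, where the *offset* $\Delta=ht+\phi-k_t\in\mathbb Z_q$ changes only at a correction. Let $|\Delta|$ denote the cyclic distance to 0. A test incurs $2|\Delta|$ errors. Put
$$K(\Delta)=\sum_{k}\psi(k+q/4)\psi(k+\Delta)=q-4|\Delta-q/4|,$$
$$\beta=\tfrac12\ln\tfrac{1-p}{p}\ge\rho,\qquad\kappa=(p(1-p))^{q/2}.$$
In one round the offset decreases by one with probability $\kappa e^{\beta K(\Delta)}$ and increases by one with probability $\kappa e^{-\beta K(\Delta)}$. The function
$$V(\Delta)=\begin{cases}4|\Delta|^2,&|\Delta|\le q/4,\\ q^2/2-4(q/2-|\Delta|)^2,&|\Delta|\ge q/4\end{cases}$$
satisfies $V(\Delta+1)-V(\Delta)=K(\Delta)+K(\Delta+1)$. Hence the offset chain is reversible, with stationary law $m(\Delta)\propto e^{-\beta V(\Delta)}$.

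By reversibility, a correction in either direction has the same stationary probability $\iota$. Since $|K(\Delta+1)-K(\Delta)|=4$,
$$\iota=\kappa\sum_\Delta\sqrt{m(\Delta)m(\Delta+1)}\;e^{\beta(K(\Delta+1)-K(\Delta))/2}\le\kappa e^{2\beta}\le2^{2-q}.$$
The two idle durations add up to $q$, so the mean idle time per round is $\iota q$. The long-run loss is thus
$$\Lambda=\frac{u(\beta)+\iota/2}{1+\iota},\qquad u(\beta)=\sum_\Delta m(\Delta)\frac{2|\Delta|}{q}.$$
As $V$ increases with $|\Delta|$, the function $u$ is nonincreasing. We may therefore bound it at any smaller argument.

For the first bound, let $r=1-4|\Delta|/q$ and $\lambda=\min\{1,\rho q^2/4\}$. Then $V=\frac{q^2}4\big(1-r(2-|r|)\big)$. For uniform $\Delta$, the variable $r$ is symmetric and $|r|$ has mean $1/2$. Consequently,
$$1-2u(\beta)\ge\frac{\sum_\Delta r\sinh\big(\lambda r(2-|r|)\big)}{\sum_\Delta\cosh\big(\lambda r(2-|r|)\big)}\ge\frac{\lambda}{4\cosh1}.$$
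With $\iota\le1/4$ this gives $1-2\Lambda\ge\lambda/8$, as required.

For the second bound we may assume that $q\sqrt\rho>1$. We have $2|\Delta|^2\le V\le4|\Delta|^2$. Bounding a unimodal sum by its integral plus its maximum gives
$$\sum_\Delta|\Delta|e^{-\rho V}\le\frac1{2\rho}+\frac{1}{\sqrt{e\rho}}\le\frac{1.11}{\rho}.$$
The terms with $|\Delta|\le1/(2\sqrt\rho)$ give $\sum_\Delta e^{-\rho V}\ge1/(2e\sqrt\rho)$. Thus $u(\rho)\le13/(q\sqrt\rho)$, and
$$\Lambda\le u(\rho)+2^{1-q}\le\frac{14}{q\sqrt\rho}.$$

Finally, let $\eta=q\alpha-h$. The signs of $\mathbf x^\alpha$ are $\xi_t=\psi(ht+\lfloor t\eta\rfloor)$. The first $n$ times split into at most $n|\eta|+2$ blocks on which $\phi=\lfloor t\eta\rfloor$ is constant. Within a block, the pair (state, offset) is a homogeneous finite Markov chain with one recurrent class and mean loss $\Lambda$. From any initial pair, its expected total loss in $N$ steps is at most $N\Lambda+B$, where $B$ is the oscillation of the solution of its Poisson equation. That solution, once normalized, is continuous in $p\in(0,1)$, and we maximize $B$ over $h$ modulo $q$. Summing over the blocks and applying Lemma 1 proves (5). □

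**Corollary 6** *Let $0<\varepsilon<1/2$.*

1. *For every $p\in(0,1/2)$,*
$$\sqrt{\frac{1-2\varepsilon}{2\rho}}-1\ \le\ \min_{\mathbf x\ {\rm aperiodic}}S_\varepsilon(p,\mathbf x)\ \le\ \frac{60}{\varepsilon\sqrt\rho}+16.$$

2. *For all $\alpha$ in a dense $G_\delta$ set of irrationals, $\ \liminf_{p\uparrow1/2}\rho^{1/2}S_\varepsilon(p,\mathbf x^\alpha)\le60/\varepsilon$.*

*Proof:* The lower bound is (3) with $\tau_S=1/2$. For the upper bound, take the least multiple $q$ of 4 with $q\ge15/(\varepsilon\sqrt\rho)$, and an irrational $\alpha$ with $B|q\alpha-1|\le1/q$.

For the second item, let $q=2^k$ with $k\ge2$, and let $B_q\ge1$ bound $B(q,p)$ on $[1/4,1/2)$. Let $U_k$ be the open set of $\alpha$ such that $B_q|q\alpha-h|<1/q$ for some odd $h$. Every tail union of the $U_k$ is dense, so the irrationals that lie in infinitely many $U_k$ form a dense $G_\delta$. For such $\alpha$, apply (5) with $\sqrt\rho=15/(\varepsilon q)$ along the corresponding large values of $q$. □

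## 5 A Four-Thirds Law for Typical Frequencies

The machine of Theorem 5 corrects its phase very rarely, so it can follow only a frequency that is extremely close to a rational number. We now find the number of states needed when frequent corrections cannot be avoided.

Let $a_k$ be the partial quotients of an irrational $\alpha$, and let $q_k$ be the denominators of its convergents. We use the following standard facts [10]. The signed distances from $q_k\alpha$ to the nearest integer alternate in sign, and for $k\ge1$,
$$\frac1{2q_{k+1}}<\|q_k\alpha\|<\frac1{q_{k+1}},\qquad\delta_N(\alpha)=\|q_k\alpha\|\ \text{ for }q_k\le N<q_{k+1}.\tag{6}$$
The number $\alpha$ is *badly approximable* if the $a_k$ are bounded. It is of *Roth type* if $\log a_{k+1}=o(\log q_k)$. Almost every number is of Roth type [10], and so is every algebraic irrational [15].

**Theorem 7** *Fix $0<\varepsilon<1/2$ and an irrational $\alpha$, and let $p\uparrow1/2$.*

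1. *If $\alpha$ is badly approximable, then $S_\varepsilon(p,\mathbf x^\alpha)=\Theta(\rho^{-3/4})$, with constants depending on $\alpha$ and $\varepsilon$.*
2. *If $\alpha$ is of Roth type, then $S_\varepsilon(p,\mathbf x^\alpha)=\rho^{-3/4+o(1)}$.*
3. *For every irrational $\alpha$, $\ \limsup\rho^{3/4}S_\varepsilon(p,\mathbf x^\alpha)>0$.*

*Discussion:* The third item shows that no single irrational square wave attains the square law at all noise levels. In particular, the limit inferior in Corollary 6 cannot be replaced by a limit superior.

The lower bounds come from the next lemma, which holds whatever the clean sequence is.

**Lemma 8** *Let $\rho\le1/2$ and $M\in\mathcal M_S$, and put $m_t=E(-1)^{f(s_t)}$. For every $\mathbf x$ and every irrational $\omega$,*
$$\limsup_{n\to\infty}\Big|\frac1n\sum_{t=1}^nm_te^{2\pi it\omega}\Big|\le2\rho\Big(\frac S{\delta_S(\omega)}\Big)^{2/3}.$$

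The upper bounds come from a second phase-locked loop.

**Lemma 9** *There is an absolute constant $C$ with the following property. Let $q=q_k\ge C$ and $A=A_k=2\max\{a_1,\dots,a_{k+2}\}$, and suppose that $0<\rho q^{1/3}\le1/2$. Then some FSM $M$ with at most $A^Cq$ states satisfies, on $\mathbf x^\alpha$,*
$$\limsup_{n\to\infty}EL_M(n)\le A^C\Big(\frac1{\rho q^{4/3}}+\rho q+\frac1q\Big)^{1/4}.$$

*Proof of Theorem 7:* The Fourier coefficients of $\sigma$ have modulus $2/(\pi|j|)$ for odd $j$ and vanish for even $j$. Let $\sigma_J$ be the partial sum over $|j|\le J$. Its $L^2$ distance from $\sigma$ is at most $J^{-1/2}$. By equidistribution, the time average of $|\sigma-\sigma_J|(t\alpha)$ is at most $J^{-1/2}$ in the limit.

For $M\in\mathcal M_S$ we have $1-2EL_M(n)=\frac1n\sum_{t\le n}m_t\sigma(t\alpha)$. Apply Lemma 8 to the frequencies $j\alpha$ with $1\le|j|\le J$, and note that $\delta_S(j\alpha)\ge\delta_{JS}(\alpha)$. For $\rho\le1/2$ this gives
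$$1-2c_S(p,\mathbf x^\alpha)\le J^{-1/2}+4J\rho\Big(\frac S{\delta_{JS}(\alpha)}\Big)^{2/3}.$$
Take $J=\lceil4/(1-2\varepsilon)^2\rceil$. Then
$$c_S(p,\mathbf x^\alpha)\le\varepsilon\quad\Longrightarrow\quad\rho\Big(\frac S{\delta_{JS}(\alpha)}\Big)^{2/3}\ge\frac{1-2\varepsilon}{8J}.\tag{7}$$
By (6), $1/\delta_{JS}(\alpha)$ is $O(S)$ for badly approximable $\alpha$, and at most $S^{1+o(1)}$ for $\alpha$ of Roth type. This proves the lower bounds in items 1 and 2.

For item 3, take $S=\lfloor(q_{k+1}-1)/J\rfloor$ with $k$ large. Then $1/\delta_{JS}(\alpha)<2q_{k+1}\le2J(S+1)$. By (7), these $S$ states do not suffice when $\rho$ is a small enough constant multiple of $S^{-4/3}$.

For the upper bounds, let $\alpha$ be of Roth type, so that $A_k=q_k^{o(1)}$. Let $k$ be the least index with
$$\rho q_k^{4/3}\ge2A_k^{4C}/\varepsilon^4.$$
This index tends to infinity as $\rho\to0$. Its minimality and the inequality $q_k\le A_kq_{k-1}$ give $q_k=\rho^{-3/4+o(1)}$, and they give $q_k=O(\rho^{-3/4})$ if the $a_k$ are bounded. Hence $\rho q_k^{1/3}\to0$ and $A_k^{4C}(\rho q_k+1/q_k)\to0$. For small $\rho$, Lemmas 9 and 1 now show that $S_\varepsilon(p,\mathbf x^\alpha)\le A_k^Cq_k$. □

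## 6 Conclusion and Future Directions

The conditional $S$-state predictability was shown to be nearly equal to the periodic predictability whenever $S^2(1-2p)$ is small, and this range was shown to be the largest possible in order. At a fixed error rate, the easiest aperiodic sequences need order $(1-2p)^{-1/2}$ states, and badly approximable square waves need order $(1-2p)^{-3/4}$.

Two questions remain open. Theorem 2 is vacuous for large $S^2\rho$, and we do not know whether the error rate $O(1/(S\sqrt\rho))$ of Theorem 5 is optimal for $S^{-2}\ll\rho\ll S^{-1}$. We have also not determined $S_\varepsilon(p,\mathbf x^\alpha)$ for frequencies that are not of Roth type.

## Appendix A

*Proof of Lemma 1:* Let $M\in\mathcal M_S$. There is an integer $\ell$ such that any two states of the same cyclic class are joined by a path of length exactly $\ell$. Such a path has probability at least $p^\ell$, whatever the clean bits are. Two solutions of (2) that are supported on the same class at time $t$ therefore satisfy
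$$d_{TV}(\mu_{t+j},\mu'_{t+j})\le(1-p^\ell)^{\lfloor j/\ell\rfloor}.\tag{A.1}$$
The covariances of the error indicators thus decay geometrically, and $L_M(n)$ has variance $O(1/n)$. Chebyshev's inequality and the Borel–Cantelli lemma give $L_M(n)-EL_M(n)\to0$ almost surely along the squares. Since the losses are bounded, the same holds along all $n$.

The argument also applies to a run that is started at any fixed time from any fixed state. By (A.1), the loss of that run is almost surely $EL_{M'}(n)+o(1)$, where $M'$ is $M$ with an initial state in the matching cyclic class.

Now take any machine with at most $S$ states and a binary prediction rule. Since $p>0$, it almost surely enters a closed strongly connected set of states. From then on it follows one of the countably many runs just considered. Its loss is therefore $EL_{M'}(n)+o(1)$ for some random $M'\in\mathcal M_S$. There are finitely many machines, so almost surely
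$$\pi_S(x_1^n|Y_1^n)-\min_{M\in\mathcal M_S}EL_M(n)\to0.$$
This proves the first assertion. The second follows by bounded convergence, because $L_M(n)\ge\pi_S(x_1^n|Y_1^n)$ for every FSM with at most $S$ states. □

## Appendix B

*Proof of Lemma 3:* Let $\omega=\arg z$. On the circle of directions, define
$$H(\theta)=\max_{0\le k\le S}\operatorname{Re}(e^{-i\theta}v_k),\qquad \mathcal N=\{\theta:\ \operatorname{Re}(e^{-i\theta}(1-v_k))>0\text{ for all }k\ge1\}.$$
For $k\ge1$, the arguments of $1-v_k$ lie in $(-\pi/2,\pi/2)$. Hence $\mathcal N$ is an open arc containing 0, of some length $\delta\in(0,\pi]$. These arguments are within $(\pi-\delta)/2$ of the midpoint $\theta_0$ of $\mathcal N$, so
$$\operatorname{Re}\big(e^{-i\theta_0}(1-v_k)\big)\ge\sin(\delta/2)\,|1-v_k|.$$
Since $\sin u\ge3u/\pi$ on $[0,\pi/6]$, it suffices to prove that $\delta\ge2\pi/(3(S+1))$.

Suppose not, so that $\delta<\pi/3$. Let $\mathcal B=\{\theta:H(\theta)<\cos\delta\}$. This open set is disjoint from $\mathcal N$, because $\mathcal N\subset(-\delta,\delta)$ and $H(\theta)\ge\cos\theta$. The arguments of the nonzero points among $v_0,\dots,v_S$ leave a gap of length at least $2\pi/(S+1)>3\delta$. Removing $\delta$ from each end of the gap leaves an open arc $\mathcal J\subset\mathcal B$ of length greater than $\delta$.

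If $\theta\in\mathcal B$ and $\theta+\omega\notin\mathcal N$, then the maximum that defines $H(\theta+\omega)$ is attained at some $k\ge1$. The hypothesis then gives $H(\theta+\omega)\le|z|H(\theta)<\cos\delta$. Thus
$$\mathcal B+\omega\subset\mathcal B\cup\mathcal N.$$
The arc $\mathcal J+\omega$ is connected and longer than $\mathcal N$, so it lies in $\mathcal B$. By induction, $\mathcal J+m\omega\subset\mathcal B$ for all $m\ge0$. As $\omega/2\pi$ is irrational, one of these arcs contains $0\in\mathcal N$, a contradiction. □

*Proof of Lemma 4:* Fix $i$ and $j$. Let $Z_t$ be the chain with matrix $P$, and let $T=\min\{t\ge0:Z_t=i\}$. For each starting state $k$, put
$$v_k=E_kz^{T+1},\qquad U_k=E_k\sum_{t<T}z^t1\{Z_t=j\}.$$
Then $|v_k|<1$, and
$$v_i=z,\qquad v_k=z\sum_lP(k,l)v_l\quad(k\ne i).\tag{B.1}$$
The strong Markov property gives
$$zG_z(k,j)=zU_k+v_kG_z(i,j).\tag{B.2}$$
Substituting this into $G_z=I+zPG_z$ yields
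$$G_z(i,j)\sum_kP(i,k)(1-v_k)=1\{i=j\}+z\sum_kP(i,k)U_k.\tag{B.3}$$
The expected number of visits to $j$ in an excursion from $i$ is $w_j/w_i$. Hence
$$1\{i=j\}+\sum_kP(i,k)|U_k|\le w_j/w_i.$$

If $z\neq0$ and $\arg z/2\pi$ is irrational, then (B.1), (B.3) and Lemma 3 give
$$|G_z(i,j)|\sum_kP(i,k)|1-v_k|\le(S+1)\,w_j/w_i.$$
The rows of $D$ sum to zero, so (B.2) implies
$$|z(DG_z)(i,j)|=\Big|\sum_kD(i,k)\big(zU_k-(1-v_k)G_z(i,j)\big)\Big|\le(S+2)\frac{w_j}{w_i}.$$
The remaining values of $z$ follow by continuity. □

## Appendix C

*Proof of Lemma 8:* Put $z=e^{2\pi i\omega}$, $\delta=\delta_S(\omega)$ and $\varphi=(-1)^f$. Take a subsequence of $n$ that attains the limit superior and along which, for each state $i$,
$$\frac1n\sum_{t\le n}\mu_t(i)\to w_i,\qquad\frac1n\sum_{t\le n}\xi_t\mu_t(i)\to w_i\bar\xi_i,\qquad|\bar\xi_i|\le1.$$
Let $Q(i,\cdot)=P(i,\cdot)+\rho\bar\xi_iD(i,\cdot)$. Averaging (2) gives $wQ=w$. The irreducible chain $Q$ follows the two edges out of $i$ with probabilities $\theta_i$ and $1-\theta_i$, where $4\theta_i(1-\theta_i)\ge1-\rho^2\ge3/4$.

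*Step 1: the size of the resolvent.* Fix a state $j$ and $0<r<1$. Equations (B.1)–(B.3) hold for any irreducible chain. We use them with $Q$ and $rz$ in place of $P$ and $z$, with $i=j$, and with $v_0=1$. In this case $U_k=0$.

We claim that $\operatorname{Re}v_k\le\cos\pi\delta$ for every state $k$. Otherwise, (B.1) produces indices $k_0=k,k_1,\dots$ with
$$\operatorname{Re}(z^mv_{k_m})>\cos\pi\delta\ge0,$$
and the sequence continues until an index equals 0. If $k_m=0$ for some $m\le S$, then $\|m\omega\|<\delta/2$. If not, then $k_m=k_{m'}$ for some $m<m'\le S$, and $\|(m'-m)\omega\|<\delta$. Both cases contradict the definition of $\delta$.

By (B.3) and (B.2), every entry of $(I-rzQ)^{-1}$ therefore has modulus at most $1/(1-\cos\pi\delta)\le1/(4\delta^2)$. Letting $r\uparrow1$, we obtain a vector $u$ with
$$u=\varphi+zQu,\qquad\max_i|u_i|\le\frac S{4\delta^2}.\tag{C.1}$$

*Step 2: two estimates for the increments of $u$.* Let
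$$b_i=|(Du)_i|=\tfrac12|u_{g(0,i)}-u_{g(1,i)}|.$$
The variance of $u$ after one $Q$-step from $i$ is $4\theta_i(1-\theta_i)b_i^2$. By stationarity and (C.1),
$$\frac34\sum_iw_ib_i^2\le\sum_iw_i\big(|u_i|^2-|u_i-\varphi_i|^2\big)\le\frac S{2\delta^2}.\tag{C.2}$$

Next consider the seminorm $\Gamma(u)=\sum_{i,j}w_iw_j|u_i-u_j|$. It is a weighted form of the pairwise-distance potential used in the analysis of regular branching programs (cf. [3]). By stationarity,
$$\Gamma(u)=\sum_{i,j}w_iw_j\sum_{k,l}Q(i,k)Q(j,l)|u_k-u_l|\ \ge\ \Gamma(Qu)+\frac34\sum_iw_i^2b_i.$$
Here we applied Jensen's inequality to the terms with $i\ne j$ and evaluated the terms with $i=j$. Since $|z|=1$, we have $\Gamma(Qu)=\Gamma(u-\varphi)\ge\Gamma(u)-\Gamma(\varphi)$. Also $\Gamma(\varphi)\le1$, because $\varphi$ takes the values $\pm1$. Therefore
$$\sum_iw_i^2b_i\le\frac43.\tag{C.3}$$

The Cauchy–Schwarz inequality, applied to (C.2) and (C.3), gives $\sum_i(w_ib_i)^{3/2}\le\sqrt S/\delta$. By Hölder's inequality,
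$$\sum_iw_ib_i\le S^{1/3}\big(\sqrt S/\delta\big)^{2/3}=(S/\delta)^{2/3}.\tag{C.4}$$

*Step 3: telescoping.* By (2) and (C.1),
$$z^tm_t=z^t\mu_tu-z^{t+1}\mu_{t+1}u+\rho z^{t+1}\sum_i\mu_t(i)(\xi_t-\bar\xi_i)(Du)_i.$$
Average over $t\le n$ along the subsequence. The first two terms contribute $O(1/n)$. In the limit, the last contributes at most $2\rho\sum_iw_ib_i$ in modulus, and (C.4) completes the proof. □

## Appendix D

*Proof of Lemma 9:* In this proof, the constants implied by $O(\cdot)$ and $\asymp$ are bounded by absolute powers of $A\ge2$.

Name $q_k$ and $q_{k+1}$ as $q_+$ and $q_-$, in such a way that $q_\pm\alpha\equiv\pm\epsilon_\pm\pmod1$ with $\epsilon_\pm=\|q_\pm\alpha\|$. By (6), $q_\pm\asymp q$ and $\epsilon_\pm\asymp1/q$. Put
$$\epsilon=\epsilon_++\epsilon_-,\qquad\theta_0=\epsilon_-/\epsilon,\qquad\kappa=\tfrac12\min\{\theta_0,1-\theta_0\}\asymp1,$$
$$b=\lfloor q^{1/3}\rfloor,\qquad\ell=\lceil2\log_2q\rceil.$$
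Since $q$ is large, $b^2+\ell<q$.

We need a discrepancy estimate. For a function $\psi$ of bounded variation on the circle, the Denjoy–Koksma inequality says that its sum over $q_i$ consecutive points of the rotation differs from $q_i\int\psi$ by at most its variation (cf. [11]). Every $j\le q_{k+1}$ is a sum of at most $a_1+\dots+a_{k+1}=O(\log q)$ denominators. For $\psi$ of variation at most 8, therefore,
$$\sum_{i=0}^{j-1}\psi(i\alpha)=j\int\psi+O(\log q),\qquad j\le q_{k+1}.\tag{D.1}$$

*The machine.* It works in rounds of length $q_+$ or $q_-$. At step $j=0,1,\dots$ of a round it predicts the sign $\sigma(j\alpha)$. If the round starts at time $t$, its length is decided as follows.

1. During the first $b^2$ steps, the machine adds up the variables $Z_j=\sigma(j\alpha+1/4)(-1)^{Y_{t+j}}$. It freezes the sum if the sum reaches $\pm b$. Let $T\le b^2$ be the number of terms added, and let $W$ be the final sum.
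2. It reads the next $\ell$ observations as a binary fraction and compares this fraction, digit by digit, with the first $\ell$ digits of $\theta_0-\kappa W/b$. The round has length $q_+$ if the observed fraction is smaller, and $q_-$ otherwise.

The first stage needs $b^2(2b+1)$ states, the second $3\ell(2b+1)$, and the rest of the round at most $2q_{k+1}$. The total is $O(q)$.

*The drift of the phase.* Condition on the starting time $t$ of a round, and let $\Theta=t\alpha\bmod1$. The $Z_j$ are independent, with means $\rho\,\sigma(j\alpha+1/4)\sigma(j\alpha+\Theta)$. Put
$$K(\Theta)=\int_0^1\sigma(u+1/4)\sigma(u+\Theta)\,du=1-4\|\Theta-1/4\|.$$
This triangular wave satisfies $K(\Theta)\sin2\pi\Theta\ge\frac2\pi\sin^22\pi\Theta$. The probabilities $\Pr\{T>j\}$ are nonincreasing in $j$, so summation by parts and (D.1) give
$$EW=\sum_{j<b^2}\Pr\{T>j\}\,EZ_j=\rho\big(K(\Theta)\,ET+O(\log q)\big).\tag{D.2}$$

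Before time $T$, each step increases the square of the sum by at most $1+2b\rho\le2$ in conditional mean. Hence $b^2\Pr\{|W|=b\}\le2ET$. Also $b^2\Pr\{|W|<b\}\le ET$. Adding these inequalities gives $ET\ge b^2/3$.

With fair bits, the comparison would select $q_+$ with a probability within $2^{-\ell}$ of $\theta_0-\kappa W/b$, and it would use at most two digits on average. Each actual bit can be coupled with a fair bit so that the two differ with probability $\rho/2$. The actual selection probability therefore differs from the fair one by at most $\rho$.

The next round starts at phase $\Theta+\Delta$, where $\Delta\in\{\epsilon_+,-\epsilon_-\}$. By (D.2) and $\log q=O(b)$,
$$E\Delta=-\epsilon\kappa\rho\,\frac{ET}{b}\,K(\Theta)+O\big(\rho/q+q^{-3}\big),\qquad|\Delta|\asymp1/q.\tag{D.3}$$

*A Lyapunov function.* Let $F(\Theta)=\sin^4\pi\Theta$, and write $s=\sin\pi\Theta$ and $c=\cos\pi\Theta$. Then
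$$F'(\Theta)K(\Theta)\ge16s^4c^2,\qquad F''(\Theta)=\pi^2(12s^2c^2-4s^4).$$
Put $\lambda=\rho q^{4/3}$. Taylor's formula and (D.3) give, with positive constants $C_1,C_2,C_3\asymp1$,
$$q^2\,E\big[F(\Theta+\Delta)-F(\Theta)\big]\le-C_1\lambda s^4c^2+C_2s^2c^2-C_3s^4+O(\rho q+1/q).$$
The first two terms on the right add up to at most $C_2^2/(4C_1\lambda)$. Let $\Theta_1,\Theta_2,\dots$ be the phases of the successive rounds. Summing over the rounds and using the boundedness of $F$, we get
$$\limsup_{N\to\infty}\frac1N\sum_{r=1}^NE\sin^4\pi\Theta_r=O\Big(\frac1\lambda+\rho q+\frac1q\Big).\tag{D.4}$$

The indicator of $\{u:\sigma(u)\ne\sigma(u+\Theta)\}$ has integral $2\|\Theta\|\le|\sin\pi\Theta|$. By (D.1), round $r$ incurs at most $q_{k+1}|\sin\pi\Theta_r|+O(\log q)$ errors. The first $n$ times are covered by $\lceil n/q\rceil$ rounds. The lemma now follows from (D.4), Jensen's inequality, and $(\log q)/q=O(q^{-1/4})$. □
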